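\documentclass[final,1p,times,numbers,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{pf}{Proof}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{The Best Metric in the Quasi-Newton Fixed Point Algorithm: Sharp Local Bounds with Application to Image Deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quasi-Newton fixed point algorithm for minimizing $f_1(Bu)+f_2(u)$ depends on a positive definite matrix $Q$. We ask how much is gained by the best $Q$ for a given instance, among the matrices that satisfy the two usual nonexpansiveness conditions. We count the iterations that halve the distance to the primal-dual solution set, near a solution and in the norm of the algorithm. The standard matrix, which is $K^TK+\lambda B^TB$ in deblurring, needs $O(\tau^2)$ iterations, where $\tau$ is a local error bound constant. We show that every $Q$ needs $\Omega(\tau)$ iterations, even if $r$ decoupled quadratic variables are appended, and that an explicit $Q$ attains this order when $r=\dim u$. For polyhedral $f_1$, affine $f_2$, injective $B$ and a strictly complementary solution, we determine the optimum for every $r$ up to absolute constants, in terms of principal angles. Finally, we give anisotropic total variation deblurring problems of size $n\times n$ on which every admissible circulant $Q$ needs $\Omega(n^2)$ iterations, while the best $Q$ needs $\Theta(n)$. That matrix uses no extra variables and is inverted with fast Fourier transforms.
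\end{abstract}

\begin{keyword}
fixed-point algorithm; primal-dual; preconditioning; lower bound; total variation
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

A large class of restoration models asks for a solution of
\begin{equation}\label{P}
\min_{u\in\R^N} f_1(Bu)+f_2(u),
\end{equation}
where $B\in\R^{M\times N}$, both functions are finite and convex, and $f_2$ is differentiable. We assume that a minimizer exists, and we fix a matrix $H\succeq0$ such that $\frac12u^THu-f_2(u)$ is convex. Total variation (TV) deblurring is the standard example. There $B$ is the discrete gradient, $f_1=\mu\|\cdot\|_1$, $f_2(u)=\frac12\|Ku-b\|^2$ and $H=K^TK$.

Fixed point methods for (\ref{P}) need the proximity operator of $f_1$ only. The denoising iteration of Micchelli, Shen and Xu \cite{MSX} led to the algorithm PDFP$^2$O \cite{CHZ}, which had been found for quadratic $f_2$ by Loris and Verhoeven \cite{LV}. Chen et al.\ \cite{Chen} replaced its scalar primal step by a matrix $Q^{-1}$ and proved convergence of the resulting algorithm, called FP$^2$O\_QN. With the circulant matrix $Q=K^TK+\epsilon B^TB$, their deblurring experiments took about half as many iterations. It is natural to ask how much more a better $Q$ could achieve.

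Matrices in splitting methods are usually selected by a convergence condition \cite{PC} or by optimizing an upper bound. Giselsson and Boyd \cite{GB} optimize a linear rate that is tight over a class of strongly convex problems. Liu, Xu and Yin \cite{LXY} optimize an ergodic gap bound, which selects the smallest permitted matrix. These results do not compare all matrices on one instance.

Another line of work concerns error bounds. If the distance to the solution set is at most $\tau$ times the residual, an averaged iteration halves this distance in $O(\tau^2)$ steps \cite{LFP}. Applegate et al.\ \cite{AHLL} showed that the square is unavoidable for the plain primal-dual hybrid gradient method. They also showed that restarts remove it, which is optimal in the worst case for a class of first-order methods; see also \cite{Fer,LY}. Thus the order $\tau$ is known to be attainable by changing the algorithm. Our question is what the constant matrix $Q$ can do.

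We obtain three results. They concern the local halving time and the admissible matrices defined in Section \ref{sec2}. We allow $r\ge0$ spare variables, which enter the objective as a separate term $\frac12\|y\|^2$.
\begin{enumerate}
\item On every instance, every matrix needs at least $\tau/18$ iterations, and an explicit matrix with $r=N$ needs $O(\tau)$. So the gain over the standard matrix is at most a square root.
\item For polyhedral $f_1$, affine $f_2$, injective $B$ and a strictly complementary solution, the optimum over all matrices has order
\[
\max_i\min\{\theta_i^{-2},\ \lceil i/r\rceil\,\theta_i^{-1}\}
\]
for every $r$. Here $\theta_1\le\theta_2\le\cdots$ are the nonzero cosines of certain principal angles.
\item The full square root is gained with $r=0$ in an anisotropic TV deblurring problem, by a matrix that satisfies the hypotheses of \cite{Chen}. No admissible circulant matrix improves the order there.
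\end{enumerate}
In particular, a nearly smallest matrix can be far from the fastest. The square root limit is analogous to the one for lifted Markov chains \cite{CLP}.

Section \ref{sec2} describes the algorithms and the measure of speed. Section \ref{sec3} proves the first two results, and Section \ref{sec4} treats deblurring. The constants implied by $O$, $\Omega$ and $\asymp$ are absolute.

\section{Fixed-point algorithm with a general metric}\label{sec2}

\subsection{The existing algorithm}

Fix $\lambda>0$. One step $(v^+,u^+)=T(v,u)$ of FP$^2$O\_QN is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\hat u&=u-Q^{-1}\nabla f_2(u),\\
v^+&=(I-\prox_{f_1/\lambda})\big(B\hat u+(I-\lambda BQ^{-1}B^T)v\big),\\
u^+&=\hat u-\lambda Q^{-1}B^Tv^+.
\end{aligned}\right.
\end{equation}
The relaxed version iterates $T_\kappa=\kappa I+(1-\kappa)T$, where $0\le\kappa<1$. The fixed points are the primal-dual solutions, defined by $\nabla f_2(u)+\lambda B^Tv=0$ and $\lambda v\in\partial f_1(Bu)$. We call a symmetric matrix $Q\succ0$ \emph{admissible} if
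\begin{equation}\label{adm}
2Q\succeq H,\qquad Q\succeq\lambda B^TB .
\end{equation}
The hypotheses of \cite{Chen} are $\|Q^{-1}\|<2\beta$, where $\nabla f_2$ is $1/\beta$-Lipschitz, and the second condition in (\ref{adm}). They imply admissibility whenever $H\preceq I/\beta$.

Our reference is the \emph{standard matrix}
\[
Q_0=H+\lambda B^TB,
\]
which we assume to be positive definite. In deblurring it is the matrix of \cite{Chen} with $\epsilon=\lambda$. It is admissible and nearly smallest, since (\ref{adm}) gives $3Q\succeq Q_0$.

\subsection{Spare variables and the proposed metric}

For $r\ge0$ consider the equivalent problem
\begin{equation}\label{Pr}
\min_{u\in\R^N,\ y\in\R^r} f_1(Bu)+f_2(u)+\tfrac12\|y\|^2 .
\end{equation}
It has the form (\ref{P}), with $\tilde B=(B,0)$ and $\tilde H=\diag(H,I_r)$. Let $\mathcal Q_r$ be its set of admissible matrices. We identify $(v,u)$ with $(v,u,0)$. Let $d_Q$ denote the distance to the solution set in the norm used in \cite{Chen},
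\[
\|(v,u,y)\|_{\lambda,Q}^2=\|(u,y)\|_Q^2+\lambda\|v\|^2 .
\]
Fix a primal-dual solution $w^*=(v^*,u^*)$.

\begin{definition}
The halving time $\h(Q,\kappa)$ is the least integer $k\ge1$ such that $d_Q(T_\kappa^kw)\le\frac12d_Q(w)$ for all $w$ in some neighbourhood of $w^*$. Its infimum over $Q\in\mathcal Q_r$ and $\kappa\in[0,1)$ is denoted by $\h_r$.
\end{definition}

The map $T_\kappa$ is nonexpansive in this norm (Lemma \ref{energy}). Hence balls about $w^*$ are invariant, and $j\,\h(Q,\kappa)$ iterations gain a factor $2^{-j}$.

\begin{definition}
For $w=(v,u)$ put
\[
\res(w)^2=\|\nabla f_2(u)+\lambda B^Tv\|^2_{Q_0^{-1}}+\lambda\operatorname{dist}\big(Bu,\partial f_1^*(\lambda v)\big)^2 .
\]
The error bound constant $\tau$ is the infimum of the numbers $t\ge1$ such that $d_{Q_0}\le t\res$ near $w^*$.
\end{definition}

Both $\h$ and $\tau$ may be infinite. For an integer $m\ge1$, put $\alpha=1/(4m)$ and define a matrix $Q_m$ of order $2N$ by
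\begin{equation}\label{Qm}
\|(u,y)\|_{Q_m}^2=\|u\|_{Q_0}^2+\|z\|_{Q_0}^2,\qquad z=u-(\alpha Q_0)^{-1/2}y .
\end{equation}
Since $\|y\|^2=\alpha\|u-z\|_{Q_0}^2$, we have $\tilde H\preceq\frac32Q_m$, and $Q_m\in\mathcal Q_N$. In the variables $(u,z)$, iteration (\ref{alg}) for (\ref{Pr}) is Algorithm \ref{A1}. It solves linear systems with $Q_0$ only.

\begin{algorithm}[htb]
\caption{FP$^2$O\_QN with the metric $Q_m$}\label{A1}
Choose $u^0,z^0\in\R^N$ and $v^0\in\R^M$, and repeat
\[
\begin{aligned}
\hat u^k&=u^k-Q_0^{-1}\nabla f_2(u^k)-\alpha(u^k-z^k),\\
v^{k+1}&=(I-\prox_{f_1/\lambda})\big(B\hat u^k+(I-\lambda BQ_0^{-1}B^T)v^k\big),\\
u^{k+1}&=\hat u^k-\lambda Q_0^{-1}B^Tv^{k+1},\qquad z^{k+1}=z^k+\alpha(u^k-z^k).
\end{aligned}
\]
\end{algorithm}

A trailing copy of the primal variable is a known device. Holding and Lestas \cite{HL} use it to make saddle point flows converge, and Zhang and Luo \cite{ZL} use it for nonconvex constrained problems. We prove that it gives a metric of optimal order under the error bound alone.

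\section{Convergence analysis}\label{sec3}

We begin with a normal form. Write $Q=L^TL$ with $L$ invertible, and put
\[
X=L(u,y),\quad p=\sqrt\lambda\,v,\quad A=\sqrt\lambda\,\tilde BL^{-1},\quad
\Phi(X)=f_2(u)+\tfrac12\|y\|^2,\quad g(p)=f_1^*(\sqrt\lambda\,p).
\]
The norm $\|\cdot\|_{\lambda,Q}$ becomes the Euclidean norm of $W=(X,p)$. Admissibility implies that $\|A\|\le1$ and that $\nabla\Phi$ is $2$-Lipschitz. By Moreau's identity, (\ref{alg}) becomes
\begin{equation}\label{nf}
\begin{aligned}
p_{k+1}&=\prox_g\big(p_k+A(X_k-\nabla\Phi(X_k)-A^Tp_k)\big),\\
X_{k+1}&=X_k-\nabla\Phi(X_k)-A^Tp_{k+1}.
\end{aligned}
\end{equation}
With $R=I-AA^T\succeq0$, this gives
\begin{equation}\label{xi}
\xi_{k+1}:=AX_{k+1}-R(p_{k+1}-p_k)\in\partial g(p_{k+1}).
\end{equation}
The solutions are the zeros of the maximal monotone operator
\[
\mathcal M(X,p)=\big(\nabla\Phi(X)+A^Tp,\ \partial g(p)-AX\big).
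\]
For $Q=Q_0$ we call it $\mathcal M_0$. Then $\res=\operatorname{dist}(0,\mathcal M_0(\cdot))$.

We may \emph{centre} the problem at any solution. This means that we translate that solution to the origin and subtract from $\Phi$ and $g$ the corresponding supporting affine functions. The formulas above are unchanged. After centring, $\Phi(0)=g(0)=0$ and $\Phi,g,\Phi^*,g^*\ge0$. Put
\[
F_k=\langle\nabla\Phi(X_k),X_k\rangle=\Phi(X_k)+\Phi^*(\nabla\Phi(X_k)),\qquad
G_k=\langle\xi_k,p_k\rangle=g(p_k)+g^*(\xi_k),
\]
and let $E_k=\|W_k\|^2$ and $D_k=E_k-E_{k+1}$. The first lemma is a form of the basic estimate of \cite{CHZ,Chen}.

\begin{lemma}\label{energy}
For admissible $Q$, the map $T_\kappa$ is nonexpansive. If the problem is centred and $\nabla\Phi$ is $\frac32$-Lipschitz, the iterates (\ref{nf}) satisfy
\begin{equation}\label{diss}
D_k\ge\tfrac12F_k+\|A^Tp_k\|^2+\|p_{k+1}-p_k\|_R^2+2G_{k+1}.
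\end{equation}
\end{lemma}

\begin{pf}
Take squared norms in $X_k-\nabla\Phi(X_k)=X_{k+1}+A^Tp_{k+1}$, and substitute $AX_{k+1}$ from (\ref{xi}). The result is
\[
D_k=2F_k-\|\nabla\Phi(X_k)\|^2+\|A^Tp_k\|^2+\|p_{k+1}-p_k\|_R^2+2G_{k+1}.
\]
Cocoercivity gives $\|\nabla\Phi(X_k)\|^2\le\frac32F_k$, and (\ref{diss}) follows. The same identity holds for the difference of two runs, with differences of gradients and subgradients. Its right side is then nonnegative whenever $\nabla\Phi$ is $2$-Lipschitz. \qed
\end{pf}

\subsection{A lower bound on every instance}

The upper bound in the next theorem is of a known type \cite{LFP}. We include its proof for the present algorithm.

\begin{theorem}\label{lower}
We have $\h_r\ge\tau/18$ for every $r\ge0$, and $\h(Q_0,0)=O(\tau^2)$. In particular, $\h_r=\Omega\big(\sqrt{\h(Q_0,0)}\big)$.
\end{theorem}

\begin{pf}
Let $Q\in\mathcal Q_r$, and let $w=(v,u,0)$ have finite residual. Since $3Q\succeq\diag(Q_0,I_r)$, we have $d_{Q_0}(w)\le\sqrt3\,d_Q(w)$. For the same reason there is $\rho=(\rho_X,\rho_p)\in\mathcal M(W)$ with $\|\rho\|\le\sqrt3\res(w)$. Now
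\[
p=\prox_g(p+AX+\rho_p),\qquad p^+=\prox_g(p+AX-A\rho_X),
\]
and $X^+-X=-\rho_X-A^T(p^+-p)$. Thus $\|p^+-p\|\le\sqrt2\|\rho\|$ and $\|X^+-X\|\le(1+\sqrt2)\|\rho\|$. It follows that
\begin{equation}\label{step}
\|T_\kappa w-w\|_{\lambda,Q}\le3\sqrt3\res(w).
\end{equation}
By nonexpansiveness, later steps are no longer than the first. So if $k=\h(Q,\kappa)$ is finite and $w$ is near $w^*$,
\[
d_{Q_0}(w)\le\sqrt3\,d_Q(w)\le2\sqrt3\,\|T_\kappa^kw-w\|_{\lambda,Q}\le18k\res(w).
\]

For the upper bound, take $Q=Q_0$, centre at the solution nearest to $w^0$, and write $d_k=d_{Q_0}(w^k)$. Here $\|\nabla\Phi(X_1)\|^2\le F_1$. By (\ref{xi}) and (\ref{diss}),
\[
\res(w^1)^2\le4D_1+D_0\le4(d_0^2-d_2^2).
\]
Hence $d_2^2\le d_1^2\le16\tau^2(d_0^2-d_2^2)$ near $w^*$, which proves the claim. \qed
\end{pf}

Estimate (\ref{step}) also limits variable matrices, which appear in the derivation of the algorithm in \cite{Chen}. Suppose that $Q^k\in\mathcal Q_r$ and $Q^{k+1}\preceq(1+\eta_k)Q^k$, where $\eta_k\ge0$ and $\prod_k(1+\eta_k)\le\Gamma$. Start from $y^0=0$. The numbers $s_k=\|w^k-w^0\|_{\lambda,Q^k}$ satisfy $s_{k+1}\le\sqrt{1+\eta_k}\,(s_k+3\sqrt3\res(w^0))$. Therefore, even if the matrices are chosen adaptively,
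\[
d_{Q_0}(v^k,u^k)\ge d_{Q_0}(w^0)-9\sqrt\Gamma\,k\res(w^0).
\]

\subsection{A matching metric}

Algorithm \ref{A1} damps only the primal variable. The next inequality shows that the dual variable cannot oscillate while the primal variable is at rest.

\begin{lemma}\label{virial}
For a centred problem and $0\le s<t$,
\[
\sum_{j=s+1}^t\langle Rp_j,p_j-p_t\rangle\le\sum_{k=s+1}^t\langle X_k,X_{k-1}-X_s\rangle+(t-s)\Big(\sum_{k=s}^tF_k+\sum_{k=s+1}^tG_k\Big).
\]
\end{lemma}

\begin{pf}
By (\ref{xi}), $R(p_j-p_t)=\sum_{k=j+1}^t(\xi_k-AX_k)$. Also $-A^Tp_j=X_j-X_{j-1}+\nabla\Phi(X_{j-1})$. So the left side equals
\[
\sum_{s<j<k\le t}\Big(\langle X_k,X_j-X_{j-1}\rangle+\langle X_k,\nabla\Phi(X_{j-1})\rangle+\langle\xi_k,p_j\rangle\Big).
\]
The first term telescopes in $j$. By the Fenchel--Young inequality, the other two are at most
\[
\Phi(X_k)+\Phi^*(\nabla\Phi(X_{j-1}))+g^*(\xi_k)+g(p_j).
\]
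Each of these values is nonnegative and occurs at most $t-s$ times. \qed
\end{pf}

\begin{theorem}\label{upper}
If $m>\tau$ is an integer, then $\h(Q_m,0)=O(m)$. Consequently $\h_r\asymp\tau$ for all $r\ge N$.
\end{theorem}

\begin{pf}
In normal form, $X=(x,\zeta)=(Q_0^{1/2}u,Q_0^{1/2}z)$, $A=(A_0,0)$ and $\Phi(X)=f(x)+\frac\alpha2\|x-\zeta\|^2$. Here $f$ and $A_0$ are the data of the normal form for $Q_0$.

Centre at the solution nearest to $w^0$ and put $d=d_{Q_m}(w^0)$. All iterates have norm at most $d$. Define $\delta\in[0,1]$ by $E_0-E_{4m}=\delta^2d^2$. We claim that
\begin{equation}\label{claim}
d_{Q_m}(w^{4m})=O(\delta^{1/4}d).
\end{equation}
This distance is also at most $\sqrt{1-\delta^2}\,d$. The two bounds together show that $4m$ steps contract the distance by an absolute factor less than one. This proves the first assertion. The second follows from Theorem \ref{lower}, since further spare variables with the identity metric vanish in one step.

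\emph{Step 1: the primal variable is almost constant.} Put $e_k=x_k-\zeta_k$. As $F_k\ge\alpha\|e_k\|^2$, (\ref{diss}) gives $\sum_{k<4m}\|e_k\|^2\le8m\delta^2d^2$. Since $\zeta_{k+1}-\zeta_k=\alpha e_k$, we get $\|\zeta_k-\zeta_0\|\le\sqrt2\,\delta d$ for $k\le4m$. Choose integers $s\in[0,m)$ and $t\in[3m,4m)$ with $\|e_s\|,\|e_t\|\le\sqrt8\,\delta d$. Then
\begin{equation}\label{primal}
\|X_s-X_t\|=O(\delta d),\qquad\sum_{k<4m}\|X_k-X_t\|^2=O(m\delta^2d^2).
\end{equation}
In particular, $\sum_{k<4m}\|X_k-X_t\|=O(m\delta d)$.

\emph{Step 2: so is the dual variable.} By (\ref{diss}) and (\ref{primal}), the right side in Lemma \ref{virial} is $O(m\delta d^2)$. Since $\|A^Tp_j\|\le\delta d$ for $j<4m$, the same upper bound holds for the left side with $I$ in place of $R$. For $j\le t$, the inequality $E_t\le E_j$ gives $\|p_t\|^2-\|p_j\|^2\le2d\|X_j-X_t\|$. Now sum the identity
\[
\|p_j-p_t\|^2=2\langle p_j,p_j-p_t\rangle+\|p_t\|^2-\|p_j\|^2
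\]
and use (\ref{primal}) again. We obtain
\begin{equation}\label{both}
\sum_{j=s+1}^t\|W_j-W_t\|^2=O(m\delta d^2).
\end{equation}
Choose $l\in[m,2m)$ with $\|W_l-W_t\|=O(\sqrt\delta\,d)$. Note that $t-l>m$.

\emph{Step 3: the mean is almost a solution.} Let $\bar x,\bar p,\bar\xi,\bar\eta$ be the means of $x_k,p_k,\xi_k,\nabla f(x_{k-1})$ over $l<k\le t$, and let $\bar w=(\bar x,\bar p)$. Summing the iteration gives
\[
\bar\rho:=(\bar\eta+A_0^T\bar p,\ \bar\xi-A_0\bar x)
=-\frac{\big(x_t+\zeta_t-x_l-\zeta_l,\ R(p_t-p_l)\big)}{t-l}.
\]
Thus $\|\bar\rho\|=O(\sqrt\delta\,d/m)$. Consider the Fenchel--Young gap
\[
\varepsilon=f(\bar x)+f^*(\bar\eta)+g(\bar p)+g^*(\bar\xi)-\langle\bar\eta,\bar x\rangle-\langle\bar\xi,\bar p\rangle .
\]
The first four terms are $O(\delta^2d^2/m)$ by Jensen's inequality and (\ref{diss}). The two inner products add up to $\langle\bar\rho,\bar w\rangle$. Hence $\varepsilon=O(\sqrt\delta\,d^2/m)$.

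We finish with the usual Br{\o}ndsted--Rockafellar argument for monotone operators \cite{BS}. By Minty's theorem there are $w'$ and $\rho'\in\mathcal M_0(w')$ with $w'+m\rho'=\bar w+m\bar\rho$. The pair $(\bar\eta,\bar\xi)$ is an $\varepsilon$-subgradient of $f(x)+g(p)$ at $\bar w$, and the remaining part of $\mathcal M_0$ is skew. Therefore $\langle\rho'-\bar\rho,w'-\bar w\rangle\ge-\varepsilon$, that is, $\|w'-\bar w\|^2\le m\varepsilon$.

It follows that $\|w'-\bar w\|$ and $m\|\rho'\|$ are $O(\delta^{1/4}d)$. If $w^0$ is close enough to $w^*$, the error bound applies at $w'$, so $w'$ is within $m\|\rho'\|$ of a solution. Finally, $\|(x_t,p_t)-\bar w\|=O(\sqrt\delta\,d)$ by (\ref{both}), and $\|\zeta_t-x_t\|=O(\delta d)$. Thus $d_{Q_m}(w^t)=O(\delta^{1/4}d)$, which implies (\ref{claim}). \qed
\end{pf}

\subsection{The optimum for every number of spare variables}

Now let $f_1$ be polyhedral, and let $f_2$ be quadratic or affine with Hessian $H$. Assume \emph{strict complementarity}: $\lambda v^*$ lies in the relative interior of $C=\partial f_1(Bu^*)$. Let $P$ be the orthogonal projector onto the subspace parallel to the affine hull of $C$.

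For small $c$, the difference $f_1(Bu^*+c)-f_1(Bu^*)$ is the support function of $C$. By Moreau's identity, $I-\prox_{f_1/\lambda}$ is therefore affine near $Bu^*+v^*$, with linear part $P$. After centring at $w^*$, the iteration is locally the linear map
\begin{equation}\label{lin}
\mathcal T:\qquad p^+=P\big(p+A(X-\mathcal HX-A^Tp)\big),\qquad X^+=X-\mathcal HX-A^Tp^+,
\end{equation}
where $\mathcal H=\nabla^2\Phi$. Its fixed vectors satisfy $p=Pp$, $PAX=0$ and $\mathcal HX+A^Tp=0$. Taking the inner product with $X$ shows that $\mathcal HX=0$ and $A^Tp=0$. Locally, $d_Q$ is the distance to this subspace. The halving inequality for $\mathcal T_\kappa$ extends to all real vectors by homogeneity, and hence to complex vectors.

We need the following mean value theorem.

\begin{proposition}[Montgomery and Vaughan \cite{MV}]\label{MV}
If finitely many real numbers $\phi_l$ are at least $\Delta$ apart, then for all complex $c_l$ and all $t>0$,
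\[
\Big|\int_0^t\Big|\sum_lc_le^{\ii\phi_ls}\Big|^2ds-t\sum_l|c_l|^2\Big|\le\frac{2\pi}\Delta\sum_l|c_l|^2 .
\]
\end{proposition}

The next lemma shows that one variable can damp many oscillating modes. We prescribe the decay rates first and then recover the metric. The recovery of a system with rank one damping from its spectrum is a classical inverse problem; see Veseli\'c \cite{Ves}.

\begin{lemma}\label{damper}
Let $m\ge1$, $J\ge0$ and $0<\theta_1\le\dots\le\theta_J\le1$, with $\theta_j\ge\min\{j/m,m^{-1/2}\}$ for all $j$. For an invertible $L$ on $\R^J\times\R$, let $\mathcal T$ be the map (\ref{nf}) with
\[
X=L(x,y),\qquad AX=\diag(\theta_j)\,x,\qquad\Phi(X)=\tfrac12y^2,\qquad g=0 .
\]
One can choose $L$ so that $I\preceq L^TL\preceq O(m^4)I$ and $\|\mathcal T^k\|\le\frac12$ for some $k=O(m)$. Moreover, $L^{-1}$ is diagonal apart from one row.
\end{lemma}

\begin{pf}
Let $\varepsilon\le1/(8\pi)$ be a small positive absolute constant, and put $\nu=\varepsilon m^{-1/2}$. If $\theta_j>\nu$, we leave the coordinate $x_j$ unchanged and uncoupled. For the block $(x_j,p_j)$, (\ref{xi}) and (\ref{diss}) give $\theta_j^2E_2\le\theta_j^2E_1\le E_0-E_2$. So this block is halved in $O(\nu^{-2})$ steps. We may therefore assume that all $\theta_j\le\nu$. Then $\theta_j\ge j/m$ and $J\le\sqrt m$.

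\emph{Step 1: the spectrum.} Put
\[
\phi_0=0,\qquad\phi_{\pm j}=\pm\frac{\theta_j+j/m}8,\qquad\gamma=\frac\varepsilon{8m},\qquad
\chi(s)=\prod_{l=-J}^J(s+\gamma-\ii\phi_l).
\]
The $\phi_l$ are at least $1/(8m)$ apart, and $\chi$ is a real polynomial. The argument of $\chi(\ii\omega)$ is
\[
\psi(\omega)=\sum_{l=-J}^J\arctan\frac{\omega-\phi_l}\gamma .
\]
This function is odd and increases to $(J+\frac12)\pi$. Define $\omega_j$ by $\psi(\omega_j)=j\pi$ for $0\le j\le J$.

Let $j\ge1$ and $\omega=2\phi_j$. Each term with $|l|\le j$ is at least $\pi/2-\varepsilon/j$, and each remaining pair $\pm l$ has a positive sum. Hence $\psi(2\phi_j)>j\pi$, and
\begin{equation}\label{om}
\omega_j\le2\phi_j\le\theta_j/2 .
\end{equation}

Let $\chi_e$ and $\chi_o$ be the even and odd parts of $\chi$. On the imaginary axis, $\chi_e=|\chi|\cos\psi$ and $\chi_o=\ii|\chi|\sin\psi$. So $\chi_o(s)=s\prod_{j\ge1}(s^2+\omega_j^2)$, and $\chi_e/\chi_o$ has the positive residue $1/\psi'(\omega_j)$ at $\pm\ii\omega_j$. Thus
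\begin{equation}\label{pfrac}
\frac{\chi_e(s)}{\chi_o(s)}=\frac{a_0^2}s+\sum_{j=1}^J\frac{a_j^2s}{s^2+\omega_j^2},\qquad
a_0^2=\frac1{\psi'(0)},\quad a_j^2=\frac2{\psi'(\omega_j)} .
\end{equation}
Letting $s\to\infty$ shows that $a=(a_0,\dots,a_J)$ satisfies $\|a\|^2=(2J+1)\gamma\le\nu$.

\emph{Step 2: the metric.} Write $X=(X^{(0)},\dots,X^{(J)})$ and define $L^{-1}$ by
\[
y=a^TX,\qquad x_j=(\omega_j/\theta_j)X^{(j)}\quad(1\le j\le J).
\]
By (\ref{om}), $\|x\|^2+y^2\le(\frac14+\nu)\|X\|^2$, so $L^TL\succeq I$. Since $\psi'\le(2J+1)/\gamma=O(m^{3/2})$, we have $\theta_j/\omega_j=O(m)$ and $1/a_0=O(m^{3/4})$. This gives $\|L\|=O(m^2)$. In the new variables, $A=(0,\diag(\omega_j))$ and $\mathcal H=aa^T$.

\emph{Step 3: decay in continuous time.} Let
\[
\Lambda=\begin{pmatrix}-aa^T&-A^T\\A&0\end{pmatrix}.
\]
The determinant formula for a rank one update and (\ref{pfrac}) give
\[
\det(s-\Lambda)=\chi_o\,(1+\chi_e/\chi_o)=\chi .
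\]
So $\Lambda$ has the simple eigenvalues $-\gamma+\ii\phi_l$. For $W(t)=e^{t\Lambda}W$ we can write $a^TX(t)=e^{-\gamma t}\sum_lc_le^{\ii\phi_lt}$. Since $\frac d{dt}\|W(t)\|^2=-2|a^TX(t)|^2$,
\[
\|W(t)\|^2=2e^{-2\gamma t}\int_0^\infty e^{-2\gamma s}\Big|\sum_lc_le^{\ii\phi_lt}e^{\ii\phi_ls}\Big|^2ds .
\]
Integrate by parts and apply Proposition \ref{MV}. The integral differs from $\sum|c_l|^2/(2\gamma)$ by at most $16\pi m\sum|c_l|^2$, and $16\pi m\le1/(4\gamma)$. Comparison with $t=0$ yields $\|e^{t\Lambda}\|\le\sqrt3\,e^{-\gamma t}$.

\emph{Step 4: decay in discrete time.} Since $\|A\|,\|\mathcal H\|\le\nu$, formula (\ref{lin}) with $P=I$ gives
\[
\mathcal T=I+\Lambda+O(\nu^2)=e^\Lambda+O(\nu^2),
\]
with constants independent of $\varepsilon$. Both $\mathcal T$ and $e^\Lambda$ have norm at most one. For $k=\lceil2/\gamma\rceil$ we obtain
\[
\|\mathcal T^k\|\le\sqrt3\,e^{-2}+O(k\nu^2)\le\tfrac14+O(\varepsilon).
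\]
This is at most $\frac12$ when $\varepsilon$ is small enough. \qed
\end{pf}

\begin{theorem}\label{formula}
Let $f_1$ be polyhedral, $f_2$ affine, $H=0$ and $B$ injective, and let $w^*$ be strictly complementary. Let $\theta_1\le\dots\le\theta_q$, $q\ge1$, be the nonzero singular values of $PB(B^TB)^{-1/2}$. Then for every $\lambda>0$ and $r\ge0$,
\begin{equation}\label{main}
\h_r\asymp\max_{1\le i\le q}\ \min\Big\{\frac1{\theta_i^2},\ \frac{\lceil i/r\rceil}{\theta_i}\Big\},
\end{equation}
where $\lceil i/0\rceil=\infty$.
\end{theorem}

\begin{pf}
\emph{Lower bound.} Fix $Q\in\mathcal Q_r$ and $\kappa$. The matrix $AA^T$ is at most $I$ and has the same range as $B$. Hence $AA^T\preceq B(B^TB)^{-1}B^T$. It follows that $PA$ has $q$ nonzero singular values $\sigma_1\le\dots\le\sigma_q$, with $\sigma_j\le\theta_j\le1$. Let $e_j$ and $e_j'$ be corresponding right and left singular vectors. Then $(e_j,0)$ and $(0,e_j')$ are orthogonal to the fixed space of $\mathcal T$.

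We use the following observation. Suppose that $W\ne0$ is orthogonal to the fixed space, and that $\|\mathcal T_\kappa W-\omega W\|\le\eta\|W\|$ for some $|\omega|=1$. Then $\|\mathcal T_\kappa^kW-\omega^kW\|\le k\eta\|W\|$, and so
\begin{equation}\label{quasi}
\h(Q,\kappa)\ge1/(2\eta).
\end{equation}
The choice $W=(0,e_1')$, $\omega=1$ gives $\h(Q,\kappa)=\Omega(1/\theta_1)$. This covers the indices $i\le r$ in (\ref{main}).

Now let $i>r$. If $r\ge1$, there are $\lceil i/r\rceil-1$ blocks of the form $\{lr+1,\dots,(l+1)r+1\}$ in $\{1,\dots,i\}$. Consecutive blocks share only an endpoint. So on one of them the $\sigma_j$ lie in an interval $[\sigma,\sigma+\Delta]\subset[0,\theta_i]$ with
\[
\Delta\le2\theta_i/\lceil i/r\rceil .
\]
If $r=0$, take the block $\{i\}$ and $\Delta=0$.

The block has $r+1$ indices, while $\mathcal H$ has rank $r$. Hence some nonzero combination $X=\sum c_je_j$ over the block satisfies $\mathcal HX=0$. Put $p=-\ii\sum c_je_j'$ and $W=(X,p)$. By (\ref{lin}),
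\[
\|\mathcal TW-(1+\ii\sigma)W\|=O(\Delta+\theta_i^2)\|W\| .
\]
Thus (\ref{quasi}) applies with $\omega=e^{\ii(1-\kappa)\sigma}$ and $\eta=O(\Delta+\theta_i^2)$. This gives the $i$th term of (\ref{main}).

\emph{Upper bound.} Let $m\ge1$ be the right side of (\ref{main}), and take $\kappa=0$. Use the coordinates $x=Q_0^{1/2}u$, and expand $x$ and $p$ in singular vectors of $PB(B^TB)^{-1/2}$. After one step $p=Pp$. From then on, (\ref{lin}) involves $A$ only through $PA$. We give the kernel directions the identity metric, so that they belong to the fixed space.

If $r=0$, take $Q=Q_0$. As at the start of the proof of Lemma \ref{damper}, each block $(x_i,p_i)$ is halved in $O(\theta_1^{-2})=O(m)$ steps.

If $r\ge1$, split the indices into their residue classes modulo $r$, and give each class one spare variable. The $j$th index $i$ of a class has $\lceil i/r\rceil=j$. So $\theta_i\ge\min\{j/m,m^{-1/2}\}$ by the definition of $m$. Apply Lemma \ref{damper} to each class. The resulting matrix satisfies $Q\succeq\diag(Q_0,I_r)$ and is therefore admissible. Apart from its fixed space, the iteration is the direct sum of the $r$ systems of the lemma. Hence $\h(Q,0)=O(m)$. \qed
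\end{pf}

For example, take $f_1(c,c')=\|c\|_1$, $Bu=(\theta u,\sqrt{1-\theta^2}\,u)$ with $0<\theta<1$, $f_2=0$ and $w^*=0$. Then $q=N$, all $\theta_i$ equal $\theta$, and $\tau\asymp\h_N\asymp1/\theta$. Formula (\ref{main}) reads
\[
\h_r\asymp\min\{\tau^2,\ \lceil N/r\rceil\,\tau\}.
\]
So the order $\tau^2$ in Theorem \ref{lower} can be optimal among all of $\mathcal Q_0$. Also, the number of spare variables in Theorem \ref{upper} cannot be reduced to $o(N)$.

\section{Application to image deblurring}\label{sec4}

A deblurring problem may already contain variables that can act as dampers. Consider periodic $n\times n$ images $u_{ij}$, where $n\ge4$ is even and $i$ labels the columns. Let $B=(\nabla_1,\nabla_2)$ be the forward difference gradient. Let $(Ku)_{ij}=\frac1n\sum_lu_{il}$ be the vertical motion blur over the full height. We study the anisotropic model
\begin{equation}\label{TV}
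\min_u\ \mu\|Bu\|_1+\tfrac12\|Ku-b\|^2 ,\qquad\mu>0 .
\end{equation}
Here $H=K$ is an orthogonal projector and $\beta=1$.

Assume that the means of any two adjacent columns of $b$ differ by more than $4\mu$. This is an open set of data. Put $\varsigma=\operatorname{sign}(\nabla_1Kb)$ and
\[
u^*=Kb-\mu\nabla_1^T\varsigma,\qquad\lambda v^*=(\mu\varsigma,0).
\]
The entries of $\nabla_1\nabla_1^T\varsigma$ have modulus at most $4$, so $\nabla_1u^*$ has the strict signs $\varsigma$. Also $\nabla_2u^*=0$. Hence $w^*=(v^*,u^*)$ is a strictly complementary solution, and $P$ keeps the vertical components.

\begin{theorem}\label{tv}
For problem (\ref{TV}) with these data, the following hold at $w^*$.
\begin{enumerate}
\item[(a)] For all $\lambda$ and $\kappa$, every $Q\in\mathcal Q_0$ that is a periodic convolution has $\h(Q,\kappa)=\Omega(n^2)$. This includes every admissible matrix $K^TK+\epsilon B^TB$ and every admissible scalar matrix.
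\item[(b)] For all $\lambda$ and $r$, we have $\h_r\ge n/(18\pi)$.
\item[(c)] For $\lambda=1/8$ there is $Q\in\mathcal Q_0$, independent of $b$ and $\mu$, with $\h(Q,0)=O(n)$ and $I\preceq Q\preceq O(n^4)I$. It satisfies the hypotheses of \cite{Chen}, and $Q^{-1}$ can be applied in $O(n^2\log n)$ operations.
\end{enumerate}
\end{theorem}

\begin{pf}
Let $e_{ij}=(-1)^i\cos(2\pi j/n)$ and $s=4\sin^2(\pi/n)$. Then
\[
Ke=0,\qquad\nabla_2^T\nabla_2e=se,\qquad B^TBe=(4+s)e .
\]

(a) The image $e$ is an eigenvector of every symmetric periodic convolution $Q$. By admissibility, its eigenvalue is at least $4\lambda$. With $L=Q^{1/2}$, the image $e$ is thus a right singular vector of $PA$ with $0<\sigma^2\le s/4$, and $\mathcal He=0$. The test vector in the proof of Theorem \ref{formula}, formed from this single index, gives $\h(Q,\kappa)=\Omega(\sigma^{-2})=\Omega(n^2)$.

(b) For small $t$, let $w=(v^*+t(0,\nabla_2e),u^*)$. The perturbation is orthogonal to the fixed space, and $\lambda v\in\partial f_1(Bu^*)$ still holds. Therefore
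\[
d_{Q_0}(w)^2=\lambda t^2s\|e\|^2,\qquad\res(w)^2=\frac{\lambda t^2s^2\|e\|^2}{4+s}.
\]
So $\tau\ge2/\sqrt s\ge n/\pi$, and Theorem \ref{lower} applies.

(c) We let $Q$ act on each column separately. After one step the horizontal dual components are exact, and (\ref{lin}) splits into columns. Expand a column in the real orthonormal Fourier basis. Let $y$ be the constant coefficient and $x$ the remaining coefficients. The centred data term is $\frac12y^2$. The nonzero singular values of $\sqrt\lambda\,\nabla_2$ on a column are
\[
\theta_j=\frac{\sin(\pi\lceil j/2\rceil/n)}{\sqrt2}\ge\frac j{2n},\qquad1\le j\le n-1 .
\]
Lemma \ref{damper} with $m=2n$ gives a matrix $Q$ with the stated bounds. Since $Q\succeq I$ and $\|B\|^2\le8$, we have $Q\succeq\lambda B^TB$ and $\|Q^{-1}\|\le1<2\beta$. Applying $Q^{-1}=L^{-1}L^{-T}$ takes two Fourier transforms and $O(n)$ further operations per column. \qed
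\end{pf}

Together with Theorem \ref{lower}, this gives $\h(Q_0,0)\asymp n^2$ and $\h_0\asymp n$ for $\lambda=1/8$.

The gap does not come from the choice of norm. In (a), $\mathcal T$ has the eigenvalues $1-\sigma^2\pm\ii\sigma\sqrt{1-\sigma^2}$. So its asymptotic convergence factor is at least $1-\pi^2/n^2$ in every norm, with or without relaxation. In (c), the bounds on $Q$ show that $O(n\log(n/\varepsilon))$ iterations reduce the Euclidean distance to the solution set by a factor $\varepsilon$, from any start near $w^*$.

\section{Conclusion}\label{sec5}

An admissible change of matrix in FP$^2$O\_QN reduces the local halving time of $H+\lambda B^TB$ at most to the order of its square root. The lower bound $\tau$ is attained on every instance with $N$ spare variables. For the piecewise linear problems of Theorem \ref{formula}, the optimal order is known for every number of spare variables. In the deblurring example, the column means act as dampers and the square root is gained without enlarging the problem.

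The results are local, they keep the dual step scalar, and the constants have not been optimized. Algorithm \ref{A1} needs an upper estimate of $\tau$. For general $H\ne0$ and $r<N$, we have shown only that the order of $\h_r$ lies between $\tau$ and $\tau^2$. A formula like (\ref{main}) for that case remains open.

\end{document}
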